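\documentclass[a4paper,12pt]{article}
\usepackage[a4paper,total={7in,9in}]{geometry}
\usepackage{amssymb,amsmath,amsthm,booktabs,hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{algorithm}{Algorithm}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\hF}{\widehat F}
\newcommand{\hY}{\widehat Y_f}
\newcommand{\hl}{\widehat l}
\newcommand{\hu}{\widehat u}

\title{Worst-case Coverage of the Model-free Bootstrap:\\ Binning, Kernel Smoothing, and the Price of Pertinence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
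Conformal prediction has finite-sample coverage guarantees, whereas the case for the Model-free bootstrap, as made by Wang and Politis, rests on asymptotics under regularity conditions. We study what the bootstrap guarantees without those conditions. We use weighted empirical distribution functions, the version of the bootstrap with fixed regressors and uniform ranks, and a nominal miscoverage $\alpha\le0.4$.

For categorical or binned regressors and any distribution, the miscoverage in a cell with $N$ observations is at most $2\alpha+2/(N+1)$ for the median predictor and $5\alpha+2/(N+1)$ for the mean. The factor $2$ is asymptotically sharp. It cannot be lowered by any continuous predictor whose bootstrap error is asymptotically normal under a specified family of laws. For the mean, we find the exact leading term of the worst-case undercoverage under a kurtosis bound and a growing density bound. Without moment conditions, the asymptotic factor for the mean lies between $2.055$ and $2.481$, and with Bayesian bootstrap weights it is exactly $e^2/(2e-2)$. Finally, for every normalized symmetric weight function that is not a binning, including the usual smoothing kernels, the worst-case coverage with the mean predictor tends to zero.
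\end{abstract}

\section{Introduction}

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ and $(X_f,Y_f)$ be independent and identically distributed (i.i.d.) pairs, with regressors in $\RR^d$ and real responses. No equation linking the response to the regressor is assumed. Having observed the first $n$ pairs and $X_f=x_f$, we want a prediction interval (PI) that contains $Y_f$ with probability $1-\alpha$.

Wang and Politis \cite{WP} compare three constructions, all based on an estimate of the conditional cumulative distribution function (CDF). Quantile estimation (QE) reports two quantiles of the estimate. Distributional conformal prediction (CP) \cite{CWZ} calibrates these quantiles through exchangeability. The Model-free bootstrap (MFB) \cite{Politis} resamples the prediction error. Its interval is called \emph{pertinent}, because it reproduces the estimation error of the point predictor as well as the variability of the response.

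For a fixed distribution, Theorems 5.2--5.4 of \cite{WP} state that MFB is asymptotically valid, is pertinent, and covers more often than QE. These theorems assume that the bootstrap estimation error vanishes. The last one also assumes that adding Gaussian noise thickens the tails of the estimated CDF. The authors note that a finite-sample comparison with CP is missing. We therefore ask how far the theorems extend: what does the MFB interval guarantee for \emph{every} distribution and sample size?

Earlier theory for bootstrap PIs of this type is, to our knowledge, asymptotic; see \cite{Stine,Politis,ZP}, and \cite{DWP} for a recent treatment of MFB alongside CP for Markov processes. Finite-sample guarantees are known for conformal methods within bins \cite{LW} and for localized conformal methods \cite{Guan,HB,Conrad}. The jackknife+ \cite{BCRT} and the jackknife+-after-bootstrap \cite{KXB} guarantee coverage $1-2\alpha$. Their proofs pair each residual with the fit that produced it. A pertinent bootstrap instead draws the residual and the estimation error independently, so those proofs do not apply to it.

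We show that for binned regressors MFB does have a distribution-free guarantee, at a constant multiple of the nominal miscoverage. The multiple is $2$ for the median predictor and strictly larger for the mean, while it is $1$ for QE and CP. Thus the step that makes the interval pertinent can double its miscoverage. With overlapping kernel weights, the same step can remove all coverage at a point where QE is almost valid.

Section \ref{sec:setup} describes the procedures. Section \ref{sec:sign} relates coverage to the sign of the bootstrap estimation error, and gives an inequality for the bootstrap mean that holds for every data set. Section \ref{sec:main} contains the guarantees, the lower bounds and a simple repair. Section \ref{sec:conj} treats the conjecture tests introduced in \cite{WP}. The longer proofs are in the appendices. One constant is left undetermined: for the mean without moment conditions, our upper and lower bounds differ.

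\section{Prediction intervals in Model-free regression}\label{sec:setup}

\subsection{The estimator and the intervals}

Throughout, $\alpha\in(0,0.4]$ is fixed and $a=\alpha/2$. A \emph{weight function} is a symmetric measurable map $w:\RR^d\times\RR^d\to[0,1]$, normalized by $w(x,x)=1$. It defines the estimator
\begin{equation}\label{eq:cdf}
\hF(y|x)=\frac{\sum_{i=1}^n w(x,X_i)\one(Y_i\le y)}{\sum_{i=1}^n w(x,X_i)}.
\end{equation}
If the denominator vanishes at $x_f$, the PI is taken to be $\RR$. For a CDF $H$ we write $H^{-1}(t)=\inf\{y:H(y)\ge t\}$.

We call $w$ a \emph{binning} if it is the indicator of an equivalence relation, and we call its classes \emph{cells}. Categorical regressors are the leading example. The kernel estimator of \cite{WP}, without smoothing in $y$, has $w(x,z)=K((x-z)/h)/K(0)$ for a symmetric density $K$ that is maximal at $0$. This is never a binning, because no subgroup of $\RR^d$ has finite positive measure.

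\medskip\noindent\textbf{Quantile estimation.} The QE interval is $[\hF^{-1}(a|x_f),\hF^{-1}(1-a|x_f)]$.

\medskip\noindent\textbf{Model-free bootstrap.} We write $\PP^*$ and $\EE^*$ for probability and expectation given the data.

\begin{algorithm}\label{alg}{\bf MFB interval at $x_f$, with fixed regressors and uniform ranks:}
\begin{enumerate}
\item Compute a point predictor $\hY$, such as the mean of $\hF(\cdot|x_f)$ or its median $\hF^{-1}(1/2|x_f)$.
\item Draw $Y_i^*\sim\hF(\cdot|X_i)$ for $i\le n$ and $Y_f^*\sim\hF(\cdot|x_f)$, all independently. Compute the predictor $\hY^*$ from the pairs $(X_i,Y_i^*)$, and put $e^*=\hY-\hY^*$.
\item Add $\hY$ to the bootstrap root $Y_f^*-\hY^*$, which gives $Y_f^*+e^*$. Report $[\hl,\hu]$, where $\hl$ and $\hu$ are the $a$ and $1-a$ quantiles of this variable under $\PP^*$.
\end{enumerate}
\end{algorithm}

This is the \emph{Limit} variant of Algorithm 2.2 of \cite{WP}, with exact bootstrap quantiles. The basic variant sets $Y_i^*=\hF^{-1}(U_i^*|X_i)$, with $U_i^*$ resampled from the estimated ranks $\hF(Y_j|X_j)$. The two agree for a binning with equal cell counts and untied responses. The only properties of the endpoints that we use are
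\begin{equation}\label{eq:quant}
\PP^*(Y_f^*+e^*>\hu)\le a\le\PP^*(Y_f^*+e^*\ge\hu)
\end{equation}
and the mirror image of \eqref{eq:quant} for $\hl$. In particular, $\PP^*(Y_f^*+e^*>t)<a$ implies $\hu\le t$.

\subsection{Conditioning on a cell}

Let $w$ be a binning. Condition on the cells of all $n+1$ regressors, and suppose that the cell of $X_f$ contains $N\ge1$ observations. Relabel their responses as $Y_1,\dots,Y_N$. These and $Y_f$ are i.i.d.\ from some law $F$, and \eqref{eq:cdf} is their empirical CDF $\hF$. Step 2 becomes Efron's bootstrap within the cell. Put
\[
\mathcal E=1-F([\hl,\hu]),\qquad M_N(F)=\EE\,\mathcal E,\qquad \Delta_N=\sup_y|\hF(y)-F(y)|.
\]
For categorical regressors, $M_N(F)$ and $\mathcal E$ are the miscoverage probabilities under the measures $\PP_2$ and $\PP_3$ of \cite{WP}, which condition on all regressors and on all data respectively. For binned continuous regressors they are averages over the cell.

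The Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart} states that $\PP(\Delta_N>t)\le2e^{-2Nt^2}$. Hence $\EE\Delta_N^2\le1/N$.

\medskip\noindent\textbf{Conformal prediction.} Within a cell, the rank-based conformal intervals are the intervals $[Y_{(k+1)},Y_{(N-k)}]$ between order statistics \cite{Wilks}. Their miscoverage is at most $2(k+1)/(N+1)$ for every $F$. It follows that the miscoverage of QE in a cell is at most $\alpha+2/(N+1)$.

\section{A first look at coverage through the sign of the estimation error}\label{sec:sign}

Let $p_+=\PP^*(e^*\ge0)$ and $p_-=\PP^*(e^*\le0)$. The next lemma is the usual argument behind weak symmetrization inequalities.

\begin{lemma}\label{lem:sign}
If $Y_f^*$ and $e^*$ are independent under $\PP^*$, then
\[
p_+\,\PP^*(Y_f^*>\hu)\le a\qquad\text{and}\qquad p_-\,\PP^*(Y_f^*<\hl)\le a.
\]
\end{lemma}
\begin{proof}
If $Y_f^*>\hu$ and $e^*\ge0$, then $Y_f^*+e^*>\hu$. Apply \eqref{eq:quant}. The lower tail is symmetric.
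\end{proof}

A distribution-free guarantee thus follows from a lower bound on $p_\pm$ that holds for every data set. For the mean, define
\[
c_N=\inf_{y\in\RR^N}\PP^*(\bar y^*\ge\bar y),
\]
where $\bar y^*$ is the average of $N$ draws with replacement from $y_1,\dots,y_N$. Replacing $y$ by $-y$ shows that $c_N$ bounds both $p_+$ and $p_-$ from below.

\begin{theorem}[{\bf Sign of the bootstrap mean}]\label{thm:sign}
We have $c_N\ge1/5$ for every $N$, and $\liminf_{N\to\infty}c_N\ge0.28$.
\end{theorem}

\begin{remark}
The bootstrap mean has kurtosis at most $4$, so the fourth-moment inequality of \cite{HLNZ} gives the smaller constant $(2\sqrt3-3)/4\approx0.116$. Related bounds for binomial variables are in \cite{KB,GM}. Our proof separates the case of a dominant observation from the case where normal approximation applies, a division familiar from work on Rademacher sums \cite{KK}. If the dominant observation is drawn exactly once, what remains is a bootstrap of size $N-1$, and this allows an induction.
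\end{remark}

\section{Worst-case analysis of Model-free bootstrap}\label{sec:main}

\subsection{Assumptions for the individual results}

The guarantees need no assumption on $F$. Each condition below is used in one theorem only.

\begin{assumption}\leavevmode

(A1). The predictor is $\hY=g_N(Y_1,\dots,Y_N)$, with $g_N$ continuous. For each $\pi\in(0,\alpha)$, under
\[
F_\pi=\pi\delta_{-2}+(1-2\pi)\,\mathrm{Unif}[-1,1]+\pi\delta_2,
\]
there are constants $\tau_N\to\infty$ such that the bootstrap law of $\tau_Ne^*$ tends to $\mathcal N(0,1)$ in probability.

(A2). The law $F$ has mean $\mu$, variance $\sigma^2$ and density $f$, with $\EE(Y-\mu)^4\le\kappa\sigma^4$ and $\sigma\|f\|_\infty\le\Lambda$. Here $\kappa\ge27$ is fixed, and $\mathcal F(\Lambda)$ denotes the class of these laws.
\end{assumption}

\begin{remark}
For plug-in predictors, (A1) is the bootstrap normality in condition (C2) of \cite{WP}, from which pertinence is derived there. We require it at the laws $F_\pi$, which have two atoms. It holds for the mean and the median by Theorem 2.1 and Proposition 5.1 of \cite{BF}. These results need, respectively, a finite positive variance and a positive continuous density near the median. The condition excludes predictors that stick to an atom, such as the sample maximum.
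\end{remark}

\subsection{Results for binned regressors}

In this subsection $w$ is a binning.

\begin{theorem}[{\bf Distribution-free guarantee}]\label{thm:guarantee}
Let $c=1/2$ for the median predictor, and let $c=\min(c_N,1/2)\ge1/5$ for the mean. For every $N$ and every $F$:
\begin{enumerate}
\item[(a)] With $k=\lfloor Na/c\rfloor$, the MFB interval contains the conformal interval $[Y_{(k+1)},Y_{(N-k)}]$ whenever $2k<N$.
\item[(b)] Each tail is missed with probability at most $a/c+1/(N+1)$. Hence $M_N(F)\le\alpha/c+2/(N+1)$.
\item[(c)] For every sample, $\displaystyle\mathcal E\le\frac{\alpha}{2c(1-c)}+2\Delta_N$.
\end{enumerate}
\end{theorem}

Part (a) is a finite-sample comparison of MFB with CP. The change of level in it cannot be avoided.

\begin{theorem}[{\bf The price of pertinence}]\label{thm:two}
For every predictor satisfying (A1),
\[
\liminf_{N\to\infty}\ \sup_F M_N(F)\ge2\alpha,
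\]
where the supremum is over laws with a density supported in $[-3,3]$. For the median, the limit exists and equals $2\alpha$.
\end{theorem}

The loss occurs when a tail consists of a narrow cluster beyond a gap. The noise $e^*$ moves half of the cluster into the gap, and nothing moves back. The bootstrap then counts only half of the mass that the interval actually misses.

For the mean, we can say exactly how the loss depends on the height of the density. Let $\Phi$ be the standard normal CDF. For $\lambda>0$, define $r(\lambda)\in(a,2a)$ by
\begin{equation}\label{eq:r}
\int_0^{r(\lambda)}\Phi(v/\lambda)\,dv=a .
\end{equation}

\begin{theorem}[{\bf Exact undercoverage for the mean}]\label{thm:curve}
For the mean predictor and any sequence $\Lambda_N\to\infty$,
\[
\sup_{F\in\mathcal F(\Lambda_N)}M_N(F)-\alpha=(1+o(1))\Big\{2r\big(\Lambda_N/\sqrt N\big)-\alpha\Big\}.
\]
If only the kurtosis bound in (A2) is imposed, the worst-case miscoverage tends to $2\alpha$.
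\end{theorem}

\begin{remark}
Equation \eqref{eq:r} gives $r(\lambda)-a=\lambda\int_0^{r(\lambda)/\lambda}(1-\Phi(t))\,dt$. So if $\Lambda_N=o(\sqrt N)$, the worst-case undercoverage is asymptotic to $\sqrt{2/\pi}\,\Lambda_N/\sqrt N$. If $\Lambda_N/\sqrt N\to\infty$, it tends to $\alpha$. Over the same classes, QE undercovers by at most $2/(N+1)$.
\end{remark}

Heavy tails make the mean worse than the median. The next theorem also covers the \emph{Bayesian version} of the algorithm \cite{Rubin}. In that version $\hY^*=\sum_iD_iY_i$, with $(D_1,\dots,D_N)$ uniform on the simplex, and $Y_f^*$ is drawn as before.

\begin{theorem}[{\bf The mean without moment conditions}]\label{thm:heavy}
For the mean predictor, let $C=\alpha^{-1}\limsup_{N}\sup_FM_N(F)$, the supremum being over all laws.
\begin{enumerate}
\item[(a)] For Algorithm \ref{alg},
\[
2.055<\frac{(e-1)^2}{2(e-2)}\le C\le2.481 .
\]
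\item[(b)] For the Bayesian version, $C=e^2/(2e-2)\approx2.150$.
\item[(c)] In either case, let $C_0$ be the stated lower bound for $C$ in terms of $e$. For every $\epsilon>0$ there is a single law $F$, with a bounded $C^\infty$ density and finite absolute moments of all orders in $(0,1)$, such that $\limsup_NM_N(F)\ge(C_0-\epsilon)\alpha$.
\end{enumerate}
\end{theorem}

\begin{remark}
In (c) the estimator $\hF$ is uniformly consistent, so condition (C1) of \cite{WP} holds and QE is asymptotically valid. Thus the extra hypothesis $\hY^*-\hY\to0$ in Theorem 5.2 of \cite{WP} cannot be dropped, even if one only asks for conservative coverage. Part (a) limits the damage when that hypothesis fails. We conjecture that $c_N\to(e-2)/(e-1)$, which would make the lower bound in (a) exact. We have not proved this.
\end{remark}

\subsection{Results for kernel smoothing}

Among all weight functions, only binnings give the mean predictor a positive limiting guarantee.

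\begin{theorem}[{\bf Failure under overlapping weights}]\label{thm:kernel}
Suppose that $w$ is not a binning, and let $\epsilon>0$. For each of the mean and median predictors, there is a law of $(X,Y)$ with the following properties. The regressor takes at most three values, and one of them, $x_f$, has probability at least $1-\epsilon$. The response is bounded and has conditional densities. Given $X_f=x_f$, as $n\to\infty$:
\begin{enumerate}
\item[(a)] the coverage of QE has lower limit at least $1-\alpha-\epsilon$;
\item[(b)] the coverage of MFB tends to $0$ for the mean, and has upper limit at most $1/2+\epsilon$ for the median.
\end{enumerate}
The statement for the mean also holds for Algorithms 2.1 and 2.2 of \cite{WP} in their basic form, with resampled ranks.
\end{theorem}

\begin{remark}
For a kernel with deterministic bandwidths $h_n$, multiplying the regressor values by $h_n$ gives the same conclusion, with a law that then depends on $n$. Kernel-weighted quantiles can themselves undercover \cite{Guan,HB}, but by (a) that is not the cause here. The cause is that the bootstrap smooths the data twice, a known source of bias in regression bootstraps \cite{HM}. This turns an arbitrarily small error in the CDF into a displacement of the whole interval.
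\end{remark}

A random sign removes this failure, and also the extra loss from heavy tails. The \emph{symmetrized} MFB replaces $e^*$ in Step 3 by $\zeta e^*$, where $\zeta=\pm1$ is an independent fair sign. If the rescaled $e^*$ has a centered normal limit, that limit is unchanged, so pertinence is retained.

\begin{corollary}[{\bf Symmetrized bootstrap}]\label{cor:sym}
For every weight function and predictor, $\hF(\cdot|x_f)$ gives mass at most $\alpha$ to each side of the symmetrized interval. For a binning, Theorem \ref{thm:guarantee} holds with $c=1/2$ for every predictor. Under (A1), the worst-case miscoverage then tends to $2\alpha$.
\end{corollary}

\section{Conjecture testing}\label{sec:conj}

Wang and Politis \cite{WP} test the one-sided conjecture $Y_f\le y_0$ at level $a$ by rejecting it when $y_0<\hl$, and they apply such tests to Value-at-Risk. A false rejection occurs when $Y_f\le y_0<\hl$. For a binning, define the worst-case inflation of the size by
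\[
I=a^{-1}\limsup_{N\to\infty}\ \sup_{F,\,y_0}\PP(Y_f\le y_0<\hl).
\]

\begin{corollary}\label{cor:conj}
For the median predictor, $I=2$. For the mean, $(e-1)/(e-2)\le I\le25/7$. For the Bayesian version of the mean, $I=e$.
\end{corollary}

For example, a nominal $5\%$ test based on the mean can have a false rejection probability above $11.9\%$ at arbitrarily large sample sizes. Table \ref{tab} collects the constants.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Method & Two-sided PI & One-sided test\\
\midrule
QE or CP within the cell & $1$ & $1$\\
MFB, median & $2$ & $2$\\
MFB, mean & in $[2.055,\,2.481]$ & in $[2.392,\,3.572]$\\
MFB, mean, Bayesian version & $e^2/(2e-2)$ & $e$\\
\bottomrule
\end{tabular}
\caption{Asymptotic worst-case ratio of actual to nominal error for binned regressors.}\label{tab}
\end{table}

\appendix

\section{Proof of Theorem \ref{thm:sign}}

We use the Berry--Esseen bounds of \cite{KS}, with their constants rounded upward. For i.i.d.\ variables with mean $0$, variance $1$ and third absolute moment $\beta_3$, the Kolmogorov distance from the normalized sum of $N$ terms to $\mathcal N(0,1)$ is at most
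\begin{equation}\label{eq:BE}
N^{-1/2}\min\{0.336(\beta_3+0.43),\ 0.306(\beta_3+1)\}.
\end{equation}

Clearly $c_1=1$. Let $N\ge2$. Constant data are trivial, so we may center and scale the data to numbers $b_1,\dots,b_N$ with $\sum b_i=0$, $\sum b_i^2=1$ and $|b_1|=\max_i|b_i|$. Let $S$ be the sum of $N$ draws with replacement, and put
\[
L=\sum_i|b_i|^3\le|b_1|,\qquad u=N^{-1/2},\qquad\theta=\frac{Nb_1^2}{N-1}.
\]
One standardized draw has $\beta_3=L\sqrt N$, so \eqref{eq:BE} gives
\begin{equation}\label{eq:normal}
\PP(S\ge0)\ge\tfrac12-\min\{0.336(L+0.43u),\ 0.306(L+u)\}.
\end{equation}

\medskip\noindent\textbf{Conditioning on the dominant observation.}
Let $T$ be the number of times that index $1$ is drawn, and let $q_k=\PP(T=k)$. The numbers $b_2,\dots,b_N$ have average $-b_1/(N-1)$, and their squared deviations from it sum to $1-\theta$. Therefore
\[
\EE(S\mid T=k)=\frac{N(k-1)b_1}{N-1},\qquad
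\mathrm{Var}(S\mid T=k)=\frac{(N-k)(1-\theta)}{N-1}\le\frac{N(1-\theta)}{N-1}.
\]
If $(k-1)b_1>0$, Cantelli's inequality yields
\begin{equation}\label{eq:cantelli}
\PP(S\ge0\mid T=k)\ge\frac{(k-1)^2\theta}{(k-1)^2\theta+1-\theta}.
\end{equation}
When $\theta\ge3/5$, the right side is at least $3/5$, and it is at least $6/7$ if $k\ge3$.

Given $T=1$, the variable $S$ is a sum of $N-1$ draws from the $N-1$ numbers $b_i+b_1/(N-1)$, $i\ge2$, which sum to zero. Hence
\begin{equation}\label{eq:rec}
\PP(S\ge0\mid T=1)\ge c_{N-1}.
\end{equation}

\medskip\noindent\textbf{The bound for every $N$.}
Assume $c_{N-1}\ge1/5$. If $L\le0.89-0.43u$, then \eqref{eq:normal} gives $\PP(S\ge0)>1/5$. Otherwise
\[
b_1^2>(0.89-0.43u)^2=(0.89^2-0.43^2)(1-u^2)+(0.89u-0.43)^2,
\]
so $\theta=b_1^2/(1-u^2)>3/5$.

The values of $T$ covered by \eqref{eq:cantelli} form the event $\{T\ge2\}$ if $b_1>0$, and the event $\{T=0\}$ if $b_1<0$. Since $\EE T=1$, we have $q_0=\EE(T-1)_+\ge\PP(T\ge2)$. Also $\PP(T\ge2)\ge q_2=q_1/2\ge q_0/2$. Each of the two events therefore has probability at least $(1-q_1)/3$, and
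\[
\PP(S\ge0)\ge\frac{q_1}{5}+\frac35\cdot\frac{1-q_1}{3}=\frac15 .
\]

\medskip\noindent\textbf{The bound for large $N$.}
If $L\le0.718$, then \eqref{eq:normal} gives $\PP(S\ge0)\ge0.2802-0.306u$, which exceeds $0.28$ for large $N$.

If $L>0.718$, then $x=b_1^2>1/2$ and $L\le x^{3/2}+(1-x)^{3/2}$. This function of $x$ increases on $[1/2,1]$ and is below $0.718$ at $x=0.6$. Thus $\theta\ge x>3/5$. The terms covered by \eqref{eq:cantelli} then contribute at least
\[
\min\Big\{\tfrac35q_0,\ \tfrac35q_2+\tfrac67\PP(T\ge3)\Big\}
\longrightarrow\min\Big\{\frac{3}{5e},\ \frac{3}{10e}+\frac67\Big(1-\frac5{2e}\Big)\Big\}>0.179 .
\]
With \eqref{eq:rec}, this shows that $c_N\ge\min(0.28,\ q_1c_{N-1}+0.179)$ for large $N$. Since $q_1\to1/e$ and $0.179/(1-1/e)>0.28$, we conclude that $\liminf c_N\ge0.28$.\qed

\section{Proofs of Theorems \ref{thm:guarantee}--\ref{thm:heavy}}

\noindent\textit{\textbf{Proof of Theorem \ref{thm:guarantee}.}}
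We first check that $p_\pm\ge c$. For the mean this is the definition of $c_N$. The median is $Y_{(m)}$ with $m=\lceil N/2\rceil$. We have $\hY^*\le\hY$ if at least $m$ draws come from the $m$ smallest observations. We have $\hY^*\ge\hY$ if at most $m-1$ draws come from the $m-1$ smallest. A binomial law with integer mean has that mean as its median \cite{KB}, so both events have probability at least $1/2$.

By Lemma \ref{lem:sign}, at most $k$ responses exceed $\hu$, and at most $k$ lie below $\hl$. This proves (a).

If $Y_f>\hu$, then at most $k$ of the other $N$ responses are at least as large as $Y_f$. At most $k+1$ of any $N+1$ numbers have this property. Exchangeability gives
\[
\PP(Y_f>\hu)\le\frac{k+1}{N+1}\le\frac ac+\frac1{N+1}.
\]
The lower tail is symmetric, which proves (b).

Finally, Lemma \ref{lem:sign} gives $\mathcal E\le a/p_++a/p_-+2\Delta_N$. Since $p_++p_-\ge1$, $p_\pm\ge c$ and $c\le1/2$, we have $1/p_++1/p_-\le1/c+1/(1-c)$. This proves (c).\qed

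\bigskip\noindent\textit{\textbf{Proof of Theorem \ref{thm:two}.}}
Fix $\pi<\alpha$ and draw the $Y_i$ from $F_\pi$. By (A1), $p_\pm\to1/2$ and $\PP^*(|e^*|\ge1)\to0$ in probability.

For $\omega\in(0,1)$, move each observation at $\pm2$ outward by $\omega$ times an independent $\mathrm{Unif}[0,1]$ variable. The new law $F^\omega$ has a density, with mass $\pi$ on each of $\pm[2,2+\omega]$. Let $e^*_\omega$ be the bootstrap error for the new data, computed with the same resampled indices.

For fixed data there are finitely many resamples, and $e^*_\omega\to e^*$ on each of them as $\omega\to0$, by continuity of $g_N$. So for all sufficiently small $\omega$,
\[
\{e^*_\omega>-\omega\}\subset\{e^*\ge0\},\quad
\{e^*_\omega<\omega\}\subset\{e^*\le0\},\quad
\{|e^*_\omega|>1\}\subset\{|e^*|\ge1\}.
\]
Choose a deterministic $\omega=\omega_N$ such that these inclusions hold with probability at least $1-1/N$.

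For the new data, $Y_f^*+e^*_\omega>2$ requires either $e^*_\omega>1$, or both $Y_f^*\ge2$ and $e^*_\omega>-\omega$. Hence
\[
\PP^*(Y_f^*+e^*_\omega>2)\le\pi/2+o_P(1).
\]
As $\pi/2<a$, we get $\hu\le2$ with probability tending to one, and likewise $\hl\ge-2$. Thus $\liminf M_N(F^{\omega_N})\ge2\pi$. Now let $\pi\uparrow\alpha$. For the median, Theorem \ref{thm:guarantee}(b) gives the matching upper bound.\qed

\bigskip\noindent\textit{\textbf{Proof of Theorem \ref{thm:curve}.}}
Put $\lambda_N=\Lambda_N/\sqrt N$, $\rho_N=\min(1,\lambda_N)$, $r_N=r(\lambda_N)$ and $H_N(s)=\int_0^s\Phi(v/\lambda_N)\,dv$. Then $H_N(r_N)=a$ and $H_N'\ge1/2$ on $[0,1]$. Moreover,
\begin{equation}\label{eq:orders}
r_N-a=\int_0^{r_N}\{1-\Phi(v/\lambda_N)\}\,dv\asymp\rho_N,\qquad N^{-1/2}=o(\rho_N).
\end{equation}
Write $\bar F=1-F$ and $z_-=\max(-z,0)$. We treat the upper tail; the lower tail is symmetric.

\medskip\noindent\textbf{Normal approximation.}
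Let $Z^*=\sqrt N e^*/\sigma$ and
\[
\varepsilon_N=\sup_t|\PP^*(Z^*\le t)-\Phi(t)|+\int|\PP^*(Z^*\le t)-\Phi(t)|\,dt .
\]
We claim that $\EE\varepsilon_N\to0$ uniformly under the kurtosis bound. By Chebyshev's inequality, the sample variance divided by $\sigma^2$ tends to $1$ in probability, uniformly. The sample third absolute central moment has expectation at most $8\kappa^{3/4}\sigma^3$. So \eqref{eq:BE} shows that the supremum tends to zero in probability, and hence in mean. The integral over $|t|\le t_0$ is at most $2t_0$ times the supremum. The rest has expectation at most $2/t_0$, because $\EE(Z^*)^2\le1$. Letting $t_0\to\infty$ proves the claim.

For $s\in[0,1]$ we have $\EE^*(s-\lambda_NZ^*_-)_+=\int_0^s\PP^*(Z^*>-v/\lambda_N)\,dv$. Therefore
\begin{equation}\label{eq:H}
|\EE^*(s-\lambda_NZ^*_-)_+-H_N(s)|\le\rho_N\varepsilon_N .
\end{equation}
Conditioning on $e^*$ gives, for every $t$,
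\begin{equation}\label{eq:conv}
|\PP^*(Y_f^*+e^*>t)-\EE^*\bar F(t-e^*)|\le\Delta_N .
\end{equation}
Since $F$ is continuous, \eqref{eq:conv} also holds with $\ge t$ in place of $>t$.

\medskip\noindent\textbf{Upper bound.}
For $F\in\mathcal F(\Lambda_N)$, the density bound gives $\bar F(t-e^*)\ge(\bar F(t)-\lambda_NZ^*_-)_+$. Take $t=\hu$ and combine \eqref{eq:quant}, \eqref{eq:H} and \eqref{eq:conv} to obtain $H_N(\bar F(\hu))\le a+\Delta_N+\rho_N\varepsilon_N$. Hence
\[
\bar F(\hu)\le r_N+2\Delta_N+2\rho_N\varepsilon_N .
\]
By \eqref{eq:orders}, $\EE\bar F(\hu)\le r_N+o(r_N-a)$ uniformly over the class.

\medskip\noindent\textbf{Lower bound.}
Fix $\epsilon\in(0,1)$ and put $\pi_N=r_N-\epsilon(r_N-a)$. Let $F$ spread mass $1-2\pi_N$ uniformly on $[-1,1]$, and mass $\pi_N$ uniformly on each of $\pm[2,2+\omega_N]$. For $\omega_N\le1$ we have $|Y|\le3$ and $1/3\le\sigma^2\le9$, so the kurtosis is at most $27$. For large $N$, the intermediate value theorem provides $\omega_N\in(0,1)$ with $\sigma\pi_N/\omega_N=\Lambda_N$. Then $F\in\mathcal F(\Lambda_N)$.

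For this law,
\[
\bar F(2-e^*)\le(\pi_N-\lambda_NZ^*_-)_++\one(e^*>1),
\]
and $\PP^*(e^*>1)\le9/N$. By \eqref{eq:H} and \eqref{eq:conv},
\[
\PP^*(Y_f^*+e^*>2)\le H_N(\pi_N)+o_P(\rho_N)\le a-\tfrac\epsilon2(r_N-a)+o_P(\rho_N).
\]
So with probability tending to one, $\hu\le2$ and $\bar F(\hu)\ge\pi_N$.

On the remaining event, use $\bar F(\hu-e^*)\le\bar F(\hu)+\lambda_N|Z^*|$ and $\EE^*|Z^*|\le3/\sigma<6$. Together with \eqref{eq:quant} and \eqref{eq:conv}, these give $\bar F(\hu)\ge a-\Delta_N-6\rho_N$; this is trivial when $\lambda_N>1$. Consequently $\EE\bar F(\hu)\ge\pi_N-o(\rho_N)$. Add the two tails and let $\epsilon\downarrow0$.

\medskip\noindent\textbf{Kurtosis bound alone.}
Here $p_\pm\ge1/2-\varepsilon_N$, so Lemma \ref{lem:sign} gives $\mathcal E\le2\alpha+o_P(1)$ uniformly. The lower bound follows by taking $\Lambda_N=N$ above.\qed

\bigskip\noindent\textit{\textbf{Proof of Theorem \ref{thm:heavy}.}}
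\textbf{Upper bounds.}
Theorems \ref{thm:sign} and \ref{thm:guarantee}(c) give $C\le1/(2\cdot0.28\cdot0.72)<2.481$. Gr\"unbaum's inequality \cite{Grunbaum} states that a closed half-space containing the centroid of a convex body contains at least a fraction $1/e$ of its volume. Applied to the simplex, it gives $p_\pm\ge1/e$ in the Bayesian version. The proof of Theorem \ref{thm:guarantee} then applies with $c=1/e$, and gives $C\le e^2/(2e-2)$.

It remains to prove (c), which implies both lower bounds. The limit of the bootstrap weights on a few dominant observations is familiar from \cite{Athreya,Knight}. Using a different scale for each sample size follows the classical construction of domains of partial attraction \cite[Section XVII.9]{Feller}.

Write $\hY^*=N^{-1}\sum_iW_iY_i$, where $W_i$ is a multinomial count or $W_i=ND_i$. In both versions the weights are exchangeable, and for all real $b_1,\dots,b_N$,
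\begin{equation}\label{eq:var}
\EE^*\Big(\sum_ib_i(W_i-1)\Big)^2\le\sum_ib_i^2 .
\end{equation}
Any fixed number of weights converges in total variation to i.i.d.\ variables $\xi_i$, which are Poisson or exponential with mean one. Let
\[
\gamma=\PP(\xi_1>1\mid\xi_1\ne1),
\]
which equals $(e-2)/(e-1)$ or $1/e$ respectively. In both cases $C_0=1/\{2\gamma(1-\gamma)\}$. Fix $\epsilon\in(0,1)$ and set
\[
\pi_+=\frac{(1-\epsilon)a}{1-\gamma},\qquad\pi_-=\frac{(1-\epsilon)a}{\gamma},\qquad\eta=\frac{\epsilon a}{4}.
\]
Then $\pi_++\pi_-=(1-\epsilon)C_0\alpha<1$.

\medskip\noindent\textbf{Step 1: an asymmetric limit.}
Let $J$ be Poisson with mean $\nu$, and let $V_1,V_2,\dots$ be i.i.d.\ with a $C^\infty$ density supported in $[1,2]$. Take these independent of each other and of the $\xi_i$. For $R>1$, put
\[
Z=\sum_{i\le J}R^{V_i}(\xi_i-1),
\]
and let $\PP_\xi$ denote probability given $J$ and the $V_i$.

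The $V_i$ are almost surely distinct. If some $\xi_i$ with $i\le J$ differs from $1$, consider the one with the largest $V_i$. As $R\to\infty$, $Z$ tends to $+\infty$ if this $\xi_i$ exceeds $1$, and to $-\infty$ otherwise. There is no such index with $\PP_\xi$-probability at most $e^{-J}$. We can therefore choose $\nu$, then $R$, and then $G>1$, so that with probability at least $1-\epsilon$,
\begin{equation}\label{eq:good}
\PP_\xi(Z>2)\ge\gamma-\eta,\qquad\PP_\xi(Z<-2)\ge1-\gamma-\eta,\qquad\PP_\xi(|Z|>G-1)\le\eta .
\end{equation}

\medskip\noindent\textbf{Step 2: the law.}
Let $F_0$ have a $C^\infty$ density, with mass $\pi_+$ on $[G+1,G+2]$, mass $\pi_-$ on $[-G-2,-G-1]$, and the rest on $[-1,1]$. For $j\ge1$ let $n_j=n_0\,j!$, where the integer $n_0$ is so large that $s=\sum_{j\ge1}\nu/n_j\le\eta$. Let $F_j$ be the law of $n_jR^{V_1}$, and define
\[
F=(1-s)F_0+\sum_{j\ge1}\frac{\nu}{n_j}F_j .
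\]
The sum of the densities is locally finite and uniformly bounded, so $F$ has a bounded $C^\infty$ density. Its absolute moment of order $t\in(0,1)$ is finite because $\sum_jn_j^{t-1}<\infty$.

\medskip\noindent\textbf{Step 3: the bootstrap at $N=n_j$.}
Label each observation by its mixture component, and let $j\to\infty$.
\begin{itemize}
\item With probability tending to one, no label exceeds $j$, since $n_j\sum_{l>j}\nu/n_l\to0$.
\item The observations with label below $j$ contribute to $e^*$ a term that tends to zero in mean square. Indeed, by \eqref{eq:var} its second moment is at most $n_j^{-1}\{(G+2)^2+\nu R^4\sum_{1\le l<j}n_l\}$.
\item The number of observations with label $j$ converges in total variation to $J$. Their values divided by $N$ are independent copies of $R^{V_1}$.
\end{itemize}
Since $e^*=-N^{-1}\sum_i(W_i-1)Y_i$, it follows from \eqref{eq:good} that, on an event of probability at least $1-\epsilon-o(1)$,
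\begin{gather*}
\PP^*(e^*>-1)\le1-\gamma+\eta+o_P(1),\qquad\PP^*(e^*<1)\le\gamma+\eta+o_P(1),\\
\PP^*(|e^*|>G)\le\eta+o_P(1).
\end{gather*}

The event $Y_f^*+e^*>G+1$ requires one of three things: $Y_f^*$ has a positive label; or $Y_f^*$ comes from the upper cluster of $F_0$ and $e^*>-1$; or $e^*>G$. On the event above, its bootstrap probability is thus at most
\[
\eta+\pi_+(1-\gamma+\eta)+\eta+o_P(1)\le a-\eta+o_P(1).
\]
In the same way,
\[
\PP^*(Y_f^*+e^*<-G-1)\le\pi_-(\gamma+\eta)+\eta+o_P(1)\le a-\eta+o_P(1).
\]
Hence $[\hl,\hu]\subset[-G-1,G+1]$ with probability at least $1-\epsilon-o(1)$, and
\[
\liminf_{j\to\infty}M_{n_j}(F)\ge(1-\epsilon)(1-s)(\pi_++\pi_-)\ge(1-\epsilon)^3C_0\alpha .
\]
Since $\epsilon$ is arbitrary, (c) follows.\qed

\section{Proofs of Theorem \ref{thm:kernel} and the corollaries}

\noindent\textit{\textbf{Proof of Theorem \ref{thm:kernel}.}}
For regressor values $z_i$ with probabilities $m_i$, define the stochastic matrix
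\[
P_{ij}=\frac{w(z_i,z_j)m_j}{\sum_lw(z_i,z_l)m_l}.
\]
We take $x_f=z_0$ and $m_0=1-\delta$, with $\delta$ small, and single out another value $z_*$. Put $p=P_{0*}$ and $p'=(P^2)_{0*}$. Since $w$ is not a binning, one of two cases applies.

\emph{Case I: some pair has $k=w(z_0,z_1)\in(0,1)$.} Take $m_1=\delta$ and $z_*=z_1$. Then $P_{01}<\delta<P_{11}$ and $p'-p=P_{01}(P_{11}-P_{01})>0$.

\emph{Case II: $w$ takes only the values $0$ and $1$, and is not transitive.} Choose points with $w(z_0,z_1)=w(z_1,z_2)=1$ and $w(z_0,z_2)=0$. Take $m_1=m_2=\delta/2$ and $z_*=z_2$. Then $p=0$ and $p'=P_{01}P_{12}>0$.

In both cases $p<p'\le2\delta$, and we take $2\delta<\min(a,\epsilon)$. Let the response have law $G_1$ at $z_*$ and law $G_0$ elsewhere. By the Glivenko--Cantelli theorem, $\hF(\cdot|z_i)$ converges uniformly to $(1-P_{i*})G_0+P_{i*}G_1$. The QE interval has mass at least $1-\alpha$ under $\hF(\cdot|z_0)$, so its mass under $G_0$ is at least $1-\alpha-p-o_P(1)$. This proves (a) for each choice of $G_0,G_1$ below.

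\medskip\noindent\textbf{The median.}
Take $G_1=\mathrm{Unif}[3,4]$ and $G_0=t\,\mathrm{Unif}[0,1]+(1-t)G_1$, where $(1-p')t<1/2<(1-p)t$. By the law of large numbers, $\hF(1|z_0)\to(1-p)t$, and its bootstrap counterpart tends to $(1-p')t$. So $\hY\le1$ and $\hY^*\ge3$ with probability tending to one. Then $Y_f^*+e^*\le2$, and hence $\PP(\hu\le2)\to1$. The coverage has upper limit at most $t<1/\{2(1-p')\}\le1/2+\epsilon$.

\medskip\noindent\textbf{The mean.}
Take $G_0=\mathrm{Unif}[0,1]$ and $G_1=\mathrm{Unif}[B,B+1]$, with $B=4/|p-p'|$. At $z_0$, the weighted fraction of responses in $[B,B+1]$ tends to $p$ in the data and to $p'$ in the bootstrap sample. Therefore
\[
|e^*-B(p-p')|\le1+o_P(1).
\]
With probability tending to one, $e^*\le-2$ if $p'>p$, and $e^*\ge2$ if $p'<p$. Also $Y_f^*\ge0$, and $\PP^*(Y_f^*>1)\to p<a$. So with probability tending to one, $\hu\le-1$ in the first case and $\hl\ge2$ in the second. Either way the interval misses the support of $G_0$.

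\medskip\noindent\textbf{The mean with resampled ranks.}
The preceding argument needs only that the limiting bootstrap fraction $p'$ differs from $p$ and does not depend on $B>1$. The empirical law of the estimated ranks converges to
\[
\Gamma=\sum_{i\ne*}m_i\,\mathrm{Unif}[0,1-P_{i*}]+m_*\,\mathrm{Unif}[1-P_{**},1],
\]
which is continuous and free of $B$. Whether or not the regressors are resampled, the limiting fraction is now
\[
p'=\sum_iP_{0i}\,\Gamma\big((1-P_{i*},1]\big).
\]
In Case II the term with $i=1$ is positive, so $p'>0=p$. In Case I we have $\Gamma((1-p,1])=\delta p/P_{11}$ and $\Gamma((1-P_{11},1])=O(\delta)$, while $\delta/P_{11}\to k$ as $\delta\to0$. Thus $p'/p\to k<1$, and $p'\ne p$ for small $\delta$.\qed

\bigskip\noindent\textit{\textbf{Proof of Corollary \ref{cor:sym}.}}
The variable $\zeta e^*$ is symmetric and independent of $Y_f^*$. So Lemma \ref{lem:sign} and the proof of Theorem \ref{thm:guarantee} apply with $p_\pm\ge1/2$. Under (A1), $\zeta e^*$ has the same normal limit as $e^*$ and depends continuously on the data. The proof of Theorem \ref{thm:two} therefore applies as well.\qed

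\bigskip\noindent\textit{\textbf{Proof of Corollary \ref{cor:conj}.}}
A false rejection implies $Y_f<\hl$. The upper bounds thus follow from Theorem \ref{thm:guarantee}(b), with $c=1/2$, $\liminf c\ge0.28$ and $c=1/e$ respectively.

Conversely, $Y_f$ is independent of $\hl$. So for continuous $F$ and any $t$, letting $y_0\uparrow t$ gives
\[
\sup_{y_0}\PP(Y_f\le y_0<\hl)\ge F(t)\,\PP(\hl\ge t).
\]
In the proof of Theorem \ref{thm:two}, take $t=-2$ and let $\pi\uparrow2a$; this gives $I\ge2$. In the proof of Theorem \ref{thm:heavy}, take $t=-G-1$ and let $\epsilon\downarrow0$; this gives $I\ge1/\gamma$.\qed

\end{document}
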